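\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\biboptions{authoryear}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathrm{I}_n}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\begin{frontmatter}

\title{A short proof of model selection consistency for the Zellner-Siow prior in linear regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Posch, Arbeiter and Pilz that their hierarchical Bayesian approach to variable selection is consistent. When every model is measured against the residual sum of squares of the model with all predictors, its marginal likelihood becomes the prior mean of a product of two factors, both at most one. Each wrong model is then excluded by deleting one of the factors. The proof needs no special function identities, no Laplace approximation and no limit law for likelihood ratios. Its only probabilistic tools are Markov's inequality and the weak law of large numbers. It also gives the rate $n^{-1/2}$ and applies to non-normal errors with finite variance.
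\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{intro}

In many regression problems only a few of the recorded variables influence the response, and the analyst has to find out which. A Bayesian analysis answers with a posterior distribution over the subsets of predictors. A basic requirement is that this distribution concentrates on the correct subset as data accumulate.

We study this requirement in the linear model
\begin{equation}
\by=\bX\bbeta+\beps
\end{equation}
with response $\by\in\mathbb{R}^n$ and non-random design matrix $\bX=(\mathbf{x}_1,...,\mathbf{x}_p)$. We keep the standing assumptions of \cite{Posch2019}: the number $p$ is fixed, the columns are centered and scaled to $\|\mathbf{x}_j\|^2=n-1$, and they are linearly independent for large $n$.

For the $g$-prior of \cite{Zellner1986} with a deterministic $g$ depending on $n$, consistency was studied by \cite{Fernandez2001}. Under the prior of \cite{Zellner1980} the parameter $g$ is random, and the marginal likelihood is an integral without a closed form. \citet[Theorem 3]{Liang2008} obtain consistency from a Laplace approximation of this integral. \cite{Maruyama2010} and \citet[Theorem 2]{Moreno2015} approximate the Bayes factors by those of the Schwarz criterion (BIC), whose consistency is a second, separate step. For a variant of the prior with scale of order $n^2$, \citet[Result 2.1]{Mukhopadhyay2015} derives matching upper and lower bounds for every marginal likelihood, allowing $p$ to grow and the errors to be non-normal. These works use an intercept and an improper prior for the variance.

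\cite{Posch2019} combine the Zellner-Siow prior with a proper prior for the variance and a flexible prior on subsets, and they prove consistency directly. Their upper bound for the integral uses the Gaussian hypergeometric function, two of its transformation identities and Stirling's formula. Their lower bound uses an inverse gamma integral. They conclude with two results of \cite{Fernandez2001}, namely the limits of the residual sums of squares and the $\chi^2$ limit for the likelihood ratio of nested models.

The common feature of these arguments is that the marginal likelihood of a model is first reduced to a size penalty times its own maximized likelihood, after which likelihood ratios have to be analysed. We show that both steps can be omitted. After dividing by one quantity common to all models, the integrand is a size factor times a fit factor, and neither exceeds one. For a model that strictly contains the true one we delete the fit factor, which leaves a bound that does not involve the data. For a model that misses an active predictor we delete the size factor, and no integration is needed. For the true model it is enough to look at $n\leq g\leq 2n$.

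The ingredients have precedents, and our contribution is the shortcut obtained by combining them. The division of the wrong models into two classes is that of \cite{Fernandez2001}. The plan of bounding wrong models from above and the true model from below, as well as the use of $1+x\leq e^x$, is shared with \cite{Posch2019}. The prior mean of the size factor appears in the treatment of a true null model by \cite{Liang2008}; see also \citet[Result 5]{Bayarri2012}. The model with all predictors serves as a reference in the $C_p$ statistic of \cite{Mallows1973} and in the Bayes factors of \cite{Zellner1980} and \cite{Maruyama2010}. Bounding a marginal likelihood from below on a set of positive prior mass is a standard device, going back at least to \cite{Schwartz1965}.

Section \ref{methodology} contains the model and the theorem, and Section \ref{conclusion} concludes. The complete proof is in \ref{appendix}. It uses none of the results cited above.

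\section{Methodology}
\label{methodology}

This section recalls the hierarchy of \cite{Posch2019} and then states their consistency theorem in a slightly stronger form.

\subsection{Hierarchical representation of the model}
\label{model}

A model is a nonempty set $\cB\subseteq\{1,...,p\}$. We write $\bX_{\cB}$ and $\bbeta_{\cB}$ for the columns and coefficients with indices in $\cB$; the other coefficients are zero. The posterior is computed from
\begin{align}
\by\mid\cB,\bbeta_{\cB},\sigma^2&\sim\mathcal{N}(\bX_{\cB}\bbeta_{\cB},\sigma^2\bI),\label{h1}\\
\bbeta_{\cB}\mid\cB,g,\sigma^2&\sim\mathcal{N}\left(\mathbf{0},(g^{-1}\sigma^{-2}\bX_{\cB}^T\bX_{\cB}+\lambda\mathrm{I}_{|\cB|})^{-1}\right),\label{h2}\\
\cB\sim\pi,\qquad g&\sim\text{IG}\left(\tfrac12,\tfrac n2\right),\qquad\sigma^2\sim\text{IG}(a,b),\label{h3}
\end{align}
where $\cB$, $g$ and $\sigma^2$ are a-priori independent and $a,b>0$ are fixed. The ridge parameter is defined by $\lambda=\max(1/|\cB|,1/300)$ for $n\leq\zeta$ and $\lambda=0$ for $n>\zeta$, with a constant $\zeta$. \cite{Posch2019} take $\pi$ from a particular family. Its form plays no role here, so $\pi$ may be any fixed distribution on the models.

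\subsection{Model consistency}
\label{consistency}

Let the data come from a fixed model $\cA$ of size $k$ with fixed coefficients $\bbeta_0\in\mathbb{R}^k$, that is,
\begin{equation}
\by=\bmu+\beps,\qquad\bmu=\bX_{\cA}\bbeta_0,\label{truth}
\end{equation}
where $\varepsilon_1,\varepsilon_2,...$ are i.i.d.\ with mean zero and variance $\sigma_0^2\in(0,\infty)$. Convergence in probability ($\overset{P}{\to}$) and boundedness in probability ($O_P$) refer to \eqref{truth} as $n\to\infty$. Let $H_{\cB}$ be the orthogonal projection onto the column space of $\bX_{\cB}$. The separation condition of \cite{Fernandez2001}, which is condition (16) in \cite{Posch2019}, reads
\begin{equation}
\lim_{n\to\infty}\frac{\|(\bI-H_{\cB})\bmu\|^2}{n}=\delta_{\cB}\in(0,\infty)\qquad\text{for every model }\cB\nsupseteq\cA.\label{sep}
\end{equation}

\begin{theorem}\label{theo1}
Let $\pi(\cA)>0$ and let \eqref{sep} hold. Then the posterior defined by \eqref{h1}--\eqref{h3} satisfies
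$$1-p(\cA\mid\by,\bX)=O_P(n^{-1/2}).$$
In particular, $p(\cA\mid\by,\bX)\overset{P}{\to}1$, and $p(\cB\mid\by,\bX)\overset{P}{\to}0$ for all $\cB\neq\cA$.
\end{theorem}

For normal errors the last sentence is Theorem 1 of \cite{Posch2019}. The condition $\pi(\cA)>0$ is implicit there. It is necessary, since a model without prior mass has no posterior mass.

\section{Conclusion}
\label{conclusion}

We have obtained consistency under the Zellner-Siow prior from one formula for the posterior and three direct bounds. No marginal likelihood had to be approximated, because a wrong model can be excluded by its size alone or by its fit alone. The errors enter only through the two facts in \eqref{facts}, which explains why normality is not needed. The argument concerns a fixed number of predictors, and we make no claim for $p$ growing with $n$.

\appendix

\section{Proof of Theorem 1}
\label{appendix}

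Take $n$ so large that $\lambda=0$ and $\bX$ has rank $p$. Let $H$ be the orthogonal projection onto the column space of $\bX$. For each model $\cB$ the matrices $H_{\cB}$, $H-H_{\cB}$ and $\bI-H$ are mutually orthogonal projections with sum $\bI$. Put
$$\nu=a+\frac n2,\qquad S=2b+\|(\bI-H)\by\|^2,\qquad D_{\cB}(g)=\|(H-H_{\cB})\by\|^2+\frac{\|H_{\cB}\by\|^2}{1+g}.$$

By \eqref{h1} and \eqref{h2} we have $\by\mid\cB,g,\sigma^2\sim\mathcal{N}(\mathbf{0},\sigma^2(\bI+gH_{\cB}))$. The matrix $\bI+gH_{\cB}$ has eigenvalue $1+g$ on the range of $H_{\cB}$ and eigenvalue $1$ on its orthogonal complement. Hence its determinant is $(1+g)^{|\cB|}$, and $2b+\by^T(\bI+gH_{\cB})^{-1}\by=S+D_{\cB}(g)$. Omitting factors that depend on neither $\cB$ nor $g$, we get
$$p(\by\mid\cB,g)\propto(1+g)^{-|\cB|/2}\int_0^\infty(\sigma^2)^{-\nu-1}\exp\left(-\frac{S+D_{\cB}(g)}{2\sigma^2}\right)d\sigma^2\propto(1+g)^{-|\cB|/2}\,(S+D_{\cB}(g))^{-\nu}.$$
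We divide by $S^{-\nu}$, which is the same for all models, and average over the prior of $g$. This prior is the law of $n/Z^2$ with $Z\sim\mathcal{N}(0,1)$. Thus
\begin{equation}
p(\cB\mid\by,\bX)\propto\pi(\cB)\,w_{\cB},\qquad
w_{\cB}=\mathbb{E}_g\Bigg[\underbrace{(1+g)^{-|\cB|/2}}_{\text{size factor}\,\leq\,1}\;\underbrace{\left(1+\frac{D_{\cB}(g)}{S}\right)^{-\nu}}_{\text{fit factor}\,\leq\,1}\Bigg].\label{weight}
\end{equation}

Under \eqref{truth} we have $\mathbb{E}\|H\beps\|^2=p\sigma_0^2$ and, by the scaling of the columns, $\mathbb{E}\|\by\|^2\leq n(\|\bbeta_0\|_1^2+\sigma_0^2)$. Also $S=2b+\|\beps\|^2-\|H\beps\|^2$, because $H\bmu=\bmu$. Markov's inequality and the weak law of large numbers therefore give
\begin{equation}
W:=\|H\beps\|^2+\frac{\|\by\|^2}{n}=O_P(1),\qquad\frac Sn\overset{P}{\to}\sigma_0^2.\label{facts}
\end{equation}

\medskip\noindent
Upper bound for a wrong model:
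\begin{enumerate}[(i)]
\item If $\cB\supsetneq\cA$, then $|\cB|\geq k+1$. Deleting the fit factor in \eqref{weight} gives
$$w_{\cB}\leq\mathbb{E}_g\big[g^{-(k+1)/2}\big]=n^{-(k+1)/2}\,\mathbb{E}|Z|^{k+1}.$$
\item If $\cB\nsupseteq\cA$, write $(H-H_{\cB})\by=(\bI-H_{\cB})\bmu+(H-H_{\cB})\beps$. The last term has norm at most $\|H\beps\|=O_P(1)$, so \eqref{sep} and \eqref{facts} yield $\|(H-H_{\cB})\by\|^2/S\overset{P}{\to}\delta_{\cB}/\sigma_0^2$. Deleting the size factor gives, with probability tending to one,
$$w_{\cB}\leq\left(1+\frac{\|(H-H_{\cB})\by\|^2}{S}\right)^{-\nu}\leq\left(1+\frac{\delta_{\cB}}{2\sigma_0^2}\right)^{-n/2}.$$
\end{enumerate}
In both cases $w_{\cB}=O_P(n^{-(k+1)/2})$.

\medskip\noindent
Lower bound for the true model:\\
The event $n\leq g\leq 2n$ has prior probability $c=\Pr(1/2\leq Z^2\leq1)>0$, which does not depend on $n$. On this event $1+g\leq3n$ and $D_{\cA}(g)\leq W$, since $(H-H_{\cA})\by=(H-H_{\cA})\beps$. With $1+x\leq e^x$ we obtain
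$$w_{\cA}\geq c\,(3n)^{-k/2}\exp(-\nu W/S).$$
By \eqref{facts} we have $\nu W/S=O_P(1)$, and so $1/w_{\cA}=O_P(n^{k/2})$.

\medskip
As the number of models is fixed, the bounds combine to
$$1-p(\cA\mid\by,\bX)\leq\sum_{\cB\neq\cA}\frac{\pi(\cB)\,w_{\cB}}{\pi(\cA)\,w_{\cA}}=O_P(n^{-(k+1)/2})\,O_P(n^{k/2})=O_P(n^{-1/2}).$$
\hfill$\square$

\end{document}
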